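\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lip}{\mathfrak{L}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ad}{ad}

\title{Tolerating Large Static Perception Errors via\\ Self-Calibrating Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurement-robust control barrier functions certify safety with an unknown sensor by finding one input that suits every state near the estimate. This requires the estimate to be accurate. In this paper we show that the requirement can be relaxed, and often removed, when the dynamics are known and the sensor is a fixed smooth immersion of the state. A small probing input reveals the linear relations among the Lie brackets of the system at the current state, whatever the sensor. We define Self-Calibrating Control Barrier Functions (SC-CBFs), which ask for a common input only at boundary states that these relations cannot separate, and prove that they guarantee safety under noise-free continuous measurement. For analytic systems that satisfy the Lie algebra rank condition on a compact boundary, this gives the exact error threshold for strict safety over all causal controllers. For almost every polynomial perturbation of a smooth system, an ordinary barrier function with a compact safe set suffices, with no error bound and no calibration data. A sampled controller keeps a compact safe set under small noise, given derivative bounds on the sensor and an initial margin proportional to the sampling period.
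\end{abstract}

\section{Introduction}

A controller that acts through a camera and a learned estimator works with a state estimate that is wrong. Much of the error is repeatable, since the same state produces the same image and hence the same estimate. Such error cannot be averaged away, and reducing it by supervised learning takes labeled data throughout the safe set. It is therefore useful to know how much of it a safe controller can tolerate.

Control Barrier Functions (CBFs) \cite{ames} were adapted to this setting by Dean, Taylor, Cosner, Recht, and Ames \cite{dean}. Their Measurement-Robust CBFs (MR-CBFs) tighten the barrier inequality by a multiple of the error bound. The idea has since been combined with backup sets \cite{cosner}, interval analysis \cite{zhang}, and learning from demonstrations \cite{lindemann}, and related designs use observers built from a known output map \cite{agrawal,vanwijk}. The robust CBFs of \cite{rcbf} preserve the safe set under sufficiently small errors of unknown size. The duality method of \cite{tan} removes the Lipschitz over-approximation, and enforces the barrier inequality at every state consistent with the estimate. When even that is infeasible, the recursive CBFs of \cite{recursive} retreat to a subset of the safe set, for a class of single-input systems. These guarantees use the size of the error, and not its repeatability.

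In this work we use repeatability. Our starting point is a classical fact of geometric control: linear relations among Lie brackets do not depend on coordinates, and they determine an accessible analytic system up to local equivalence \cite{nagano,krener,sussmann}. The closest idea in learning is due to Ahuja, Hartford, and Bengio \cite{ahuja}, who show that a known discrete-time mechanism, observed over the whole state space, identifies an unknown observation map up to symmetries. Symmetries also govern parametric calibration \cite{martinelli}, and decoders for linear systems can be learned without labels \cite{mhammedi}. Varying the input in time to gain information is an established device in output feedback \cite{coron}. Safety adds a difficulty. The information must be gathered along a single trajectory, which may start on the boundary and may never cross it. We know of no earlier barrier condition that does this.

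We make three contributions, all for known dynamics and a static sensor.
\begin{enumerate}
\item We define Self-Calibrating CBFs (SC-CBFs) of order $r$ and prove that they guarantee safety (Theorem~\ref{thm:main}). Order $0$ contains the main theorem of \cite{dean}. Higher orders weaken its hypothesis, for sensors that are $C^r$ immersions read continuously and without noise. The controller needs no bounds on the derivatives of the sensor.
\item We prove matching limits (Theorem~\ref{thm:converse} and Corollary~\ref{cor:exact}). Order $0$ gives the exact error threshold for strict safety with continuous static filters such as those of \cite{dean,rcbf,tan}. The limit $r\to\infty$ gives the exact threshold over \emph{all} causal controllers, if the boundary is compact and the system is analytic and satisfies the Lie algebra rank condition there.
\item We show that for almost every polynomial perturbation of a smooth system on $\R^n$, every CBF is an SC-CBF of order $n+3$, however large the error (Theorem~\ref{thm:generic}). We also give a sampled controller for compact safe sets. It needs derivative bounds on the sensor and a small initial margin, and it tolerates small noise (Theorem~\ref{thm:sampled}).
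\end{enumerate}

Section~\ref{sec:background} fixes the model and recalls MR-CBFs. Section~\ref{sec:sccbf} introduces SC-CBFs and states the safety theorem and its converse. Section~\ref{sec:data} treats calibration data and sampling, and Section~\ref{sec:examples} works out examples. Proofs are collected in the appendices.

\section{Background}\label{sec:background}

In this section we set up the measurement model and recall the result that we improve. Vectors carry the Euclidean norm and matrices the operator norm.

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U\subset\R^m,
\end{equation}
where $f$ and $g=[g_1\ \cdots\ g_m]$ are locally Lipschitz and $U$ is closed and convex with nonempty interior. The safe set is $\C=\{x:h(x)\ge0\}\neq\emptyset$, where $h$ is $C^1$ and has $0$ as a regular value, so that $\partial\C=\{x:h(x)=0\}$. We write $\dot h(x,u)=L_fh(x)+L_gh(x)u$. Of the usual CBF inequality we need only the boundary part, and we call $h$ a \emph{CBF} if for each $x\in\partial\C$ some $u\in U$ gives $\dot h(x,u)>0$.

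The controller receives $y=p(x)$, where the \emph{sensor} $p:\R^n\to\R^d$ is unknown. What it knows is a set $\X(y)\subset\R^n$ of possible states, which may be empty. We assume that $\X$ has a closed graph and maps bounded sets to bounded sets. A sensor is \emph{admissible} if $x\in\X(p(x))$ for all $x\in\C$. The main example comes from a locally Lipschitz estimator $\widehat q$ and error bound $\epsilon$:
\begin{equation}\label{eq:ball}
\X(y)=\{x:\|x-\widehat q(y)\|\le\epsilon(y)\}.
\end{equation}
In \cite{dean} the sensor is locally Lipschitz and has a locally Lipschitz left inverse. If such a sensor is $C^1$, then it is an \emph{immersion}: $Dp(x)$ is injective for every $x$.

Since we also prove impossibility results, we allow a wide class of controllers.

\begin{definition}[\textit{Controller \& Safety}]
A \emph{controller} is a rule, fixed before the sensor and the initial state, that assigns $u(t)\in U$ from $y|_{[0,t]}$ and $u|_{[0,t)}$. A \emph{solution} on $[0,T)$ is a trajectory of \eqref{eq:sys} whose input is measurable, locally bounded, and obeys the rule. The controller is \emph{safe} for $p$ if every solution that starts in $\C$ stays in $\C$, and from each point of $\C$ there is a solution that is either defined for all $t\ge0$ or unbounded. It is \emph{strictly safe} if also $\liminf_{t\downarrow0}h(x(t))/t>0$ for every solution that starts on $\partial\C$.
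\end{definition}

Strict safety is the counterpart of the strict inequality in the definition of a CBF. The main result on MR-CBFs reads as follows.

\begin{theorem}[{\cite[Theorem 2]{dean}}]\label{thm:dean}
Let $U=\R^m$, let $p$ be admissible for \eqref{eq:ball}, and let $\alpha$ be of extended class $\mathcal K_\infty$. Let $\Lip_{L_fh}$, $\Lip_{L_gh}$, and $\Lip_{\alpha\circ h}$ be Lipschitz constants on a set that contains the states in $\C$ and their estimates. Suppose that for each $y\in p(\C)$, with $\widehat x=\widehat q(y)$, the inequality
\begin{equation}\label{eq:mr}
\dot h(\widehat x,u)+\alpha(h(\widehat x))\ge\epsilon(y)\big(\Lip_{L_fh}+\Lip_{\alpha\circ h}+\Lip_{L_gh}\|u\|\big)
\end{equation}
holds strictly for some $u$. Then any locally Lipschitz feedback of $y$ that satisfies \eqref{eq:mr} on $p(\C)$ is safe.
\end{theorem}

Inequality \eqref{eq:mr} is a convenient sufficient condition for
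\begin{equation}\label{eq:robust}
\dot h(x,u)+\alpha(h(x))\ge0\qquad\text{for all }x\in\C\cap\X(y),
\end{equation}
and \cite{tan,recursive} work with constraints of the form \eqref{eq:robust} directly. Our aim is to keep all of $\C$ invariant when \eqref{eq:robust} has no solution.

\section{Self-Calibrating Control Barrier Functions}\label{sec:sccbf}

In this section we identify what an unknown sensor reveals about the state, build a barrier condition on it, and show when that condition cannot be weakened.

Consider first $\dot x=x+u$ with a scalar sensor, so that $\dot y=p'(x)(x+u)$. When the input switches from $u_1$ to $u_2$, the slopes of $y$ before and after the switch are in the ratio $(x+u_1):(x+u_2)$. The unknown factor $p'(x)$ cancels, and the ratio determines $x$.

In general, Lie brackets supply the extra directions. Let $f,g$ be $C^r$ and put $g_0=f$. For a word $w=i_1\cdots i_l$ in the letters $0,\dots,m$, of length $|w|=l$, let
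\[
X_w=[g_{i_1},[g_{i_2},\dots,[g_{i_{l-1}},g_{i_l}]\dots]],\qquad L_w=L_{g_{i_1}}\cdots L_{g_{i_l}},
\]
where $[X,Z]=DZ\,X-DX\,Z$ and $X_i=g_i$. Let $M_r(x)\in\R^{n\times N}$ have the columns $X_w(x)$ for $1\le|w|\le r$, so $N=\sum_{l=1}^r(m+1)^l$. If $p$ is an immersion, then
\begin{equation}\label{eq:Y}
Y(x)=Dp(x)M_r(x)
\end{equation}
has the same row space as $M_r(x)$. We will see that $Y(x)$ can be measured. This leads to the following notions.

\begin{definition}[\textit{Conflict \& Matching}]
A tuple $(z_0,\dots,z_m)$ of states in $\partial\C$, with repetition allowed, is a \emph{conflict} if $\min_i\dot h(z_i,u)\le0$ for every $u\in U$. The conflict is \emph{strict} if this minimum is negative for every $u\in U$. Finitely many states $z_i$ are \emph{matched to order $r$} if the matrices $M_r(z_i)$, stacked vertically, have rank at most $n$. All states are matched to order $0$.
\end{definition}

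When each $M_r(z_i)$ has rank $n$, matching means that the brackets satisfy the same linear relations at all the $z_i$.

\begin{definition}[\textit{Self-Calibrating Control Barrier Function (SC-CBF)}]
The function $h$ is an \emph{SC-CBF of order $r$} for $\X$ if no set $\X(y)$ contains a conflict that is matched to order $r$.
\end{definition}

The condition becomes weaker as $r$ grows. Let $\G$ be the compact set of orthogonal projectors on $\R^N$ of rank at most $n$, which is a single point if $r=0$. The inputs allowed at $(y,P)\in\R^d\times\G$ are
\begin{equation}\label{eq:K}
K_r(y,P)=\big\{u\in\Int U:\ \dot h(x,u)>0\text{ for all }x\in\partial\C\cap\X(y)\text{ with }M_r(x)=M_r(x)P\big\}.
\end{equation}
A \emph{selection} is a continuous map $k$ with $k(y,P)\in K_r(y,P)$ everywhere. The controller obtains $P$ from a short experiment.

\begin{lemma}\label{lem:probe}
Let $r\ge1$ and let $f,g$ be $C^r$. There are a piecewise constant signal $\omega:[0,1]\to\R^m$ with $\|\omega\|\le1$, and times $0=s_0<\dots<s_N\le1$, which depend only on $m$ and $r$ and have the following property. Suppose that on a window $[a,a+\tau]$ with $0<\tau\le1$, the trajectory is driven by
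\begin{equation}\label{eq:probe}
u(a+\tau s)=v+\delta\,\omega(s),\qquad v\in\R^m,\quad\delta>0,
\end{equation}
and that the values $p(x(a+\tau s_j))$ are recorded with errors at most $\eta$. Then a matrix $\widehat Y$ can be computed, linearly in the records and with coefficients determined by $(v,\delta,\tau)$, such that for every $C^r$ sensor
\begin{equation}\label{eq:est}
\|\widehat Y-Y(x(a))\|\le C\Big(\max_{|w|=r}\ \max_{a\le t\le a+\tau}\|L_wp(x(t))-L_wp(x(a))\|+\eta\tau^{-r}\Big).
\end{equation}
The constant $C$ depends only on $m$, $r$, $\delta$, and a bound on $\|v\|$.
\end{lemma}

\paragraph{The probing controller.} Fix a selection $k$ and numbers $\delta(R)\in(0,1]$ for $R=0,1,\dots$. Time is divided into consecutive epochs. An epoch that starts at $t_0$ has length $\delta=\delta(\lceil\|y(t_0)\|\rceil)$ and is divided into the windows
\[
J_l=[t_0+2^{-l-1}\delta,\ t_0+2^{-l}\delta),\qquad l=0,1,\dots.
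\]
On $J_l$ the controller applies \eqref{eq:probe} with amplitude $\delta$ and level
\begin{equation}\label{eq:ctrl}
v_l=k(y(t_0),P_l),\qquad P_l=\text{the projector onto the row space of }\lim_{l'\to\infty}\widehat Y_{l'},
\end{equation}
where $\widehat Y_{l'}$ is the estimate from $J_{l'}$. If the limit does not exist or has rank above $n$, then $P_l=0$. At the instant $t_0$ the input is $k(y(t_0),0)$. The rule is causal, because the windows with $l'>l$ precede $J_l$. It is an idealization that uses infinitely many exact samples, and Section~\ref{sec:data} gives a version with a finite sampling rate.

\begin{theorem}\label{thm:main}
Let $r\ge0$, let $f,g$ be $C^r$ and locally Lipschitz, and let $h$ be an SC-CBF of order $r$ for $\X$.
\begin{enumerate}
\item[(i)] A locally Lipschitz selection exists. It can be chosen to equal a given locally Lipschitz map $k_d$ on any closed set on which $k_d(y,P)\in K_r(y,P)$.
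\item[(ii)] Let $r=0$. Any locally Lipschitz $k:\R^d\to U$ with $\dot h(x,k(y))\ge0$ for all $y$ and all $x\in\partial\C\cap\X(y)$ is safe for every admissible locally Lipschitz sensor. It is strictly safe if it is a selection.
\item[(iii)] Let $r\ge1$. For any selection $k$ there are numbers $\delta(R)$, which can be taken as small as desired, such that the probing controller is strictly safe for every admissible $C^r$ immersion. The solution from each point of $\C$ is unique.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:probe} is proved in Appendix~\ref{app:probe} and Theorem~\ref{thm:main} in Appendix~\ref{app:main}. To recover Theorem~\ref{thm:dean}, use \eqref{eq:ball} for $y\in p(\C)$ and put $\X(y)=\emptyset$ elsewhere. The set $p(\C)$ is closed because $p$ has a continuous left inverse. Strict feasibility of \eqref{eq:mr} gives strict feasibility of \eqref{eq:robust}, so $h$ is an SC-CBF of order $0$ and part (ii) applies. Part (ii) is a direct use of Nagumo's theorem. The new guarantee is part (iii), which permits $\X(y)$ to contain states that need opposite inputs.

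We next ask how much error can be tolerated. Take \eqref{eq:ball} with a constant $\epsilon$. The \emph{radius} of a conflict is that of the smallest closed ball containing it. With $\inf\emptyset=\infty$, define
\begin{equation}\label{eq:eps}
\epsilon_r=\inf\{\text{radii of conflicts matched to order }r\},\qquad\epsilon_\infty=\sup_r\epsilon_r .
\end{equation}
Then $\epsilon_0\le\epsilon_1\le\cdots$, and $h$ is an SC-CBF of order $r$ whenever $\epsilon<\epsilon_r$. Recall that the \emph{Lie algebra rank condition} holds at $x$ if $\rank M_r(x)=n$ for some $r$.

\begin{theorem}\label{thm:converse}
Let $(z_0,\dots,z_m)$ be a conflict of radius less than $\epsilon$. Let $d=2n+1$ and let $\widehat q(y)$ consist of the first $n$ coordinates of $y$. In each of the following cases there is an admissible sensor for which the controller is not strictly safe. If the conflict is strict, there is one for which it is not safe.
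\begin{enumerate}
\item[(a)] The controller is arbitrary, $f$ and $g$ are analytic, the Lie algebra rank condition holds at each $z_i$, and the conflict is matched to every order.
\item[(b)] The controller reads $y$ only through $\widehat q(y)$, or its input has a limit as $t\downarrow0$ that is a function of $y(0)$ alone.
\item[(c)] The controller is arbitrary, and $f(z_i)+g(z_i)u\ne0$ for all $i$ and all $u\in U$.
\end{enumerate}
In (a) and (b) the sensor is $C^\infty$ with a $C^\infty$ left inverse. In (c) it is locally Lipschitz with a locally Lipschitz left inverse. In the first case of (b), if $U$ is compact and the conflict is strict, safety also fails from one of $m+1$ interior states that do not depend on the controller.
\end{theorem}

Case (b) covers every continuous static filter, as well as continuous finite-dimensional dynamic controllers initialized from $y(0)$. With Theorem~\ref{thm:main}(ii), it shows that $\epsilon_0$ is the exact threshold for strict safety in these classes. It also explains two features of \eqref{eq:ctrl}. To pass $\epsilon_0$ a controller must read the raw measurement, and to do so from the boundary it cannot choose its initial input from $y(0)$ alone. Case (c) shows that Lipschitz regularity of the sensor does not suffice in general to pass $\epsilon_0$. Case (a) gives the limit for smooth sensors.

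\begin{corollary}\label{cor:exact}
Let $f,g$ be analytic, let $\partial\C$ be compact, and let the Lie algebra rank condition hold on $\partial\C$. Call $\epsilon$ \emph{tolerable} if, for every $d$ and every estimator $\widehat q$, some controller is strictly safe for all $C^\infty$ immersions $p$ with $\|\widehat q(p(x))-x\|\le\epsilon$ on $\C$. Then every $\epsilon<\epsilon_\infty$ is tolerable, and no $\epsilon>\epsilon_\infty$ is tolerable.
\end{corollary}

Both statements are proved in Appendix~\ref{app:converse}. We make no claim about $\epsilon=\epsilon_\infty$.

\section{Self-Calibration in Place of Training Data}\label{sec:data}

In this section we show that the error bound is typically unnecessary, and that the guarantee survives sampling and small noise.

To satisfy \eqref{eq:mr}, Corollary 1 of \cite{dean} asks for labeled data of a prescribed density throughout $\C$. For an SC-CBF the estimator only has to separate matched states, and most systems have none. Let $\mathcal V$ be the finite-dimensional space of polynomial vector fields on $\R^n$ of degree at most $2n+5$.

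\begin{theorem}\label{thm:generic}
Let $f,g$ be $C^\infty$. For Lebesgue almost every $(A,B)\in\mathcal V^2$, the system with $f$ replaced by $f+A$ and $g_1$ replaced by $g_1+B$ has no two distinct states matched to order $n+3$. For such a system, every CBF is an SC-CBF of order $n+3$ for every $\X$, and $\epsilon_{n+3}=\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:generic}, is a dimension count with polynomial perturbations in the style of \cite{sauer}.

\begin{corollary}\label{cor:nodata}
Let $r\ge1$, let $f,g$ be $C^r$, let $\C$ be compact, and let $h$ be a CBF. Suppose that no two distinct states of $\partial\C$ are matched to order $r$. Then for each $d$, one controller is strictly safe for every $C^r$ immersion $p:\R^n\to\R^d$.
\end{corollary}

Indeed, a matched tuple then repeats a single state, and such a tuple is not a conflict for a CBF. Theorem~\ref{thm:main} applies with $\X(y)=\C$, for which every sensor is admissible. This controller uses no estimator and no labeled data. By contrast, Lemma~\ref{lem:helly} below shows that $\epsilon_0$ is finite for compact $\C$, unless one constant input points strictly inward on all of $\partial\C$.

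\paragraph{The sampled controller.} Fix a selection $k$, an amplitude $\delta$, and a period $\tau$. On the window $[j\tau,(j+1)\tau)$ apply \eqref{eq:probe} with the level
\begin{equation}\label{eq:sampled}
v_0=k(0,0),\qquad v_j=k(\widetilde y_j,\widehat P_j)\quad(j\ge1).
\end{equation}
Here $\widetilde y_j$ is the noisy measurement at time $j\tau$, $\widehat Y_{j-1}$ is the estimate from the previous window, and $\widehat P_j$ minimizes $\|\widehat Y_{j-1}(I-P)\|$ over $P\in\G$. Each window takes $N+1$ samples, a linear solve, a singular value decomposition, and one evaluation of $k$.

\begin{theorem}\label{thm:sampled}
Let $r\ge1$, let $f,g$ be $C^r$, let $\C$ be compact, and let $h$ be an SC-CBF of order $r$ with a selection $k$. For each $\Lambda\ge1$ there are $\delta,\tau_0,c,H>0$ with the following property. Let $p$ be any admissible $C^{r+1}$ sensor such that
\begin{equation}\label{eq:class}
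\|D^lp(x)\|\le\Lambda\quad(0\le l\le r+1),\qquad\|Dp(x)\xi\|\ge\|\xi\|/\Lambda
\end{equation}
for all $x\in\C$ and $\xi\in\R^n$. Let $0<\tau\le\tau_0$, and let each sample carry an arbitrary error of norm at most $c\tau^r$. If $h(x(0))\ge H\tau$, then under \eqref{eq:sampled} the input stays in $U$ and the state stays in $\C$ for all $t\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:sampled}. Thus the static error may be large, while the noise must be small. The gain over $\epsilon_0$ does not come from the initial margin. For compact $U$ and a strict conflict, the last part of Theorem~\ref{thm:converse} defeats every controller based on $\widehat q(y)$ from fixed interior states, and these satisfy $h\ge H\tau$ once $\tau$ is small.

\section{Examples}\label{sec:examples}

In this section we evaluate the thresholds \eqref{eq:eps} by hand. We use one observation throughout. If all columns of $M_r$ other than $f$ are constant and span $\R^n$, then subtracting one block of rows from the other shows that $x$ and $x'$ are matched to order $r$ exactly when $f(x)=f(x')$.

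\paragraph{Linear systems.} For $\dot x=Ax+Bu$, the columns other than $f$ are zero or, up to sign, columns of $A^jB$, and every $j<r$ occurs. If $(A,B)$ is controllable and $r\ge n$, matching therefore means $A(x-x')=0$. If $A$ is also invertible, then $\epsilon_n=\infty$ for every CBF. The system $\dot x=x+u$ with $h=1-x^2$ and $U=\R$ is used in \cite{recursive} to show how \eqref{eq:robust} becomes infeasible. Its only conflict is the strict one formed by $\pm1$, so $\epsilon_0=1$ and $\epsilon_1=\infty$.

\paragraph{Inverted pendulum and double integrator.} For $\kappa\in\{0,1\}$ let
\[
\dot x_1=x_2,\qquad\dot x_2=\kappa\sin x_1+u,\qquad U=[-3,3],\qquad h=1-x_1^2-x_1x_2-x_2^2 .
\]
On $\C$ the numbers $|x_1|$, $|x_2|$, and $|x_1+x_2|$ are at most $2/\sqrt3$. The input $u=-\kappa\sin x_1-x_1-x_2$ lies in $U$ and gives $\dot h=1$ on $\partial\C$, so $h$ is a CBF. At the boundary states $\pm(1,1)/\sqrt3$, the values of $L_fh$ are equal and negative, and the values of $L_gh$ are opposite. These states form a strict conflict, so $\epsilon_0\le\sqrt{2/3}$. The nonzero columns of $M_2$ other than $f$ are $(0,1)$ and $\pm(1,0)$.

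For the pendulum ($\kappa=1$), $f$ is injective on $\C$ because $2/\sqrt3<\pi/2$. Hence $\epsilon_2=\infty$, and by Corollary~\ref{cor:nodata} one controller is strictly safe for every $C^2$ immersion of the state.

For the double integrator ($\kappa=0$), a test case in \cite{tan}, states are matched to order $r\ge2$ exactly when they have the same velocity. Since $\dot h(x,-2x_2)=3x_2^2$, a matched conflict has $x_2=0$. At $(\pm1,0)$ we have $\dot h=\mp u$, so these two states form a conflict. The exact threshold in Corollary~\ref{cor:exact} is therefore $\epsilon_\infty=\epsilon_2=1>\epsilon_0$. It is finite because the dynamics cannot reveal a shift in position.

\section{Conclusion}

We introduced Self-Calibrating Control Barrier Functions, which use known dynamics to resolve ambiguity left by an unknown smooth sensor. They extend the MR-CBF guarantee. For analytic systems with the Lie algebra rank condition on a compact boundary, they give the exact threshold for strict safety. For generic smooth systems with compact safe sets, they remove the need for calibration.

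The gain applies to static error. Unlike MR-CBFs, the higher-order conditions do not treat time-varying error of the same size, and they rely on an accurate model. The number $N$ grows exponentially with $r$, the noise allowance shrinks like $\tau^r$, and our constants come from compactness arguments. Low orders are thus the most promising for applications. Explicit constants, model uncertainty, and experiments remain to be addressed.

\appendix

\section{Probing Signal Construction}\label{app:probe}

In this appendix we prove Lemma~\ref{lem:probe} by inverting a truncated Chen--Fliess expansion \cite{fliess}.

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
For a bounded signal $\mu$ with values in $\R^m$, put $\mu_0=1$ and define the iterated integrals
\[
S^\mu_\emptyset=1,\qquad S^\mu_{wi}(s)=\int_0^sS^\mu_w(\sigma)\mu_i(\sigma)\,d\sigma .
\]
Let $\mathcal T$ be the algebra of polynomials in noncommuting variables $e_0,\dots,e_m$, modulo words longer than $r$. Its dimension is $N+1$. The element $S^\mu(s)=\sum_{|w|\le r}S^\mu_w(s)e_w$ solves $\dot S=S\,(e_0+\sum_{i\ge1}\mu_ie_i)$ with $S(0)=1$. It is invertible, since its constant term is $1$.

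\emph{Choice of $\omega$.} Use piecewise constant signals whose values are $0$ or standard basis vectors. Appending such pieces multiplies $S$ on the right by an arbitrary product
\[
\exp(t_1b_1)\cdots\exp(t_lb_l),\qquad t_j\ge0,\quad b_j\in\{e_0,e_0+e_1,\dots,e_0+e_m\}.
\]
The linear span of these products is closed, so it contains their mixed derivatives $b_1\cdots b_l$ at $t=0$. It also contains $1$, and is therefore all of $\mathcal T$. As $S$ is invertible, any signal can be continued so that $S$ ends outside a given proper subspace. Doing this $N$ times gives a signal $\omega$ and times $0=s_0<\dots<s_N$ for which the elements $S^\omega(s_j)$ form a basis. Rescaling time multiplies each $S_w^\omega$ by a nonzero constant, so we may take $s_N=1$.

Now let $\mu=v+\delta\omega$. Then $S^\mu$ is the image of $S^\omega$ under the automorphism of $\mathcal T$ given by $e_0\mapsto e_0+\sum_iv_ie_i$ and $e_i\mapsto\delta e_i$ for $i\ge1$. Hence the square matrix $[S^\mu_w(s_j)]_{j,w}$ is invertible. It is continuous in $v$, so for fixed $\delta$ its inverse is bounded when $v$ is bounded.

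\emph{The estimate.} Applying the fundamental theorem of calculus $r$ times gives
\begin{equation}\label{eq:cf}
p(x(a+\tau s))=\sum_{|w|\le r}S^\mu_w(s)\,\tau^{|w|}L_wp(x(a))+\rho(s),
\end{equation}
where
\[
\rho(s)=\tau^r\sum_{w=i_1\cdots i_r}\ \int_{0<\sigma_1<\dots<\sigma_r<s}\mu_{i_1}(\sigma_1)\cdots\mu_{i_r}(\sigma_r)\big[L_wp(x(a+\tau\sigma_1))-L_wp(x(a))\big]\,d\sigma .
\]
Let $\Omega$ denote the double maximum in \eqref{eq:est}. Then $\|\rho\|\le C_1\tau^r\Omega$. Take \eqref{eq:cf} at $s_0,\dots,s_N$, replace the left side by the records, drop $\rho$, and solve for the vectors $\tau^{|w|}L_wp(x(a))$. The errors are at most $C_2(\tau^r\Omega+\eta)$. Since $\tau\le1$, each $L_wp(x(a))$ is obtained within $C_2(\Omega+\eta\tau^{-r})$.

Finally, the identity $L_{[X,Z]}=L_XL_Z-L_ZL_X$ expresses each column $Dp\,X_w=L_{X_w}p$ of $Y$ as a fixed integer combination of the $L_{w'}p$ with $|w'|=|w|$. The same combinations of the estimates define $\widehat Y$.
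\end{proof}

\section{Self-Calibrating Control Barrier Function Safety Proof}\label{app:main}

In this appendix we prove Theorem~\ref{thm:main}. The first lemma reduces infeasibility to $m+1$ states. For $U=\R^m$, its separation step also appears in \cite[Lemma 1]{tan}.

\begin{lemma}\label{lem:helly}
If a compact set $E\subset\partial\C$ contains no conflict, then some $u\in\Int U$ satisfies $\dot h(x,u)>0$ for all $x\in E$.
\end{lemma}

\begin{proof}
Assume $E\ne\emptyset$. Let $Z=\{(L_fh(x),L_gh(x)):x\in E\}\subset\R^{1+m}$, and consider the convex cone $Q=\{t(1,u):t>0,\ u\in\Int U\}$. Its polar is $Q^\circ=\{(a,b):a+bu\le0\text{ for all }u\in U\}$.

Suppose that the compact set $\conv Z$ meets $Q^\circ$, and take a common point $(a,b)$ with the least $a$. Decreasing $a$ preserves membership in $Q^\circ$, so $(a,b)$ is not an interior point of $\conv Z$. It therefore lies in a supporting hyperplane, and in the convex hull of the part of $Z$ in that hyperplane. Carath\'eodory's theorem in dimension $m$ gives $z_0,\dots,z_m\in E$ and convex weights $\lambda_i$ with
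\[
\sum_i\lambda_i\dot h(z_i,u)=a+bu\le0\qquad\text{for all }u\in U.
\]
Then $(z_0,\dots,z_m)$ is a conflict, contrary to assumption.

So $\conv Z$ and $Q^\circ$ are disjoint. Strict separation gives a vector $\xi$ whose inner product is nonpositive on $Q^\circ$ and positive on $Z$. By the bipolar theorem $\xi\in\overline Q$. Since $Z$ is compact, a nearby point $t(1,u)\in Q$ is also positive on $Z$.
\end{proof}

The second lemma says that a selection leaves room for probing, holding, and small errors.

\begin{lemma}\label{lem:margin}
Let $k$ be a selection and let $R\ge0$. For all sufficiently small $\delta\in(0,1]$ the following holds. If $\|y'\|\le R+1$ and $P\in\G$, then the closed ball $\mathcal B$ of radius $\delta$ about $k(y',P)$ lies in $U$. If in addition
\[
\|y\|\le R,\qquad x\in\C\cap\X(y),\qquad\|y'-y\|\le\delta,\qquad\|M_r(x)(I-P)\|\le\delta,
\]
then under any measurable input with values in $\mathcal B$, the trajectory from $x$ exists on $[0,\delta]$ and satisfies
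\begin{equation}\label{eq:inward}
h(x(t))\le0\quad\Longrightarrow\quad\min_{u\in\mathcal B}\dot h(x(t),u)>0 .
\end{equation}
In particular, it stays in $\C$ on $[0,\delta]$.
\end{lemma}

\begin{proof}
The values $k(y',P)$ in question form a compact subset of $\Int U$, and the states $x$ lie in a bounded set. So for small $\delta$ we have $\mathcal B\subset U$, and the trajectories exist on $[0,\delta]$ with a common bound on their speed.

Suppose that \eqref{eq:inward} fails along a sequence $\delta\to0$, at data $(x,y,y',P,t,u)$. Pass to a subsequence on which $(x,y,P)\to(x^*,y^*,P^*)$. Then $x(t)\to x^*$ and $u\to k(y^*,P^*)$. In the limit, $x^*\in\C\cap\X(y^*)$, $h(x^*)\le0$, and $M_r(x^*)=M_r(x^*)P^*$, while $\dot h(x^*,k(y^*,P^*))\le0$. This contradicts $k(y^*,P^*)\in K_r(y^*,P^*)$.

By \eqref{eq:inward}, the absolutely continuous function $h(x(t))$ has positive derivative at almost every time at which it is negative. It starts nonnegative, so it stays nonnegative.
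\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The states that appear in \eqref{eq:K} form a compact set $E(y,P)$. The rows of $M_r$ at these states lie in the range of $P$, so any tuple of them is matched to order $r$. Hence $E(y,P)$ contains no conflict, and $K_r(y,P)\ne\emptyset$ by Lemma~\ref{lem:helly}.

The sets $K_r(y,P)$ are convex. The graph of $K_r$ is open in $\R^d\times\G\times\R^m$, because $E$ has a closed graph and is locally bounded. Thus each $(y,P)$ has a neighborhood on which one constant input belongs to $K_r$. As in \cite{artstein}, combine these constants by a locally finite, locally Lipschitz partition of unity. For the last claim, note that $k_d\in K_r$ on an open neighborhood of the given closed set. Use $k_d$ on that neighborhood, and take all other neighborhoods disjoint from the closed set.

(ii) The closed-loop vector field is locally Lipschitz, and admissibility gives $\dot h\ge0$ on $\partial\C$. Nagumo's theorem (see \cite{blanchini}) states that a closed set is forward invariant under a locally Lipschitz field that lies in its tangent cone at each point. Since $0$ is a regular value of $h$, it applies to $\C$. For a selection, $\dot h>0$ on $\partial\C$, which gives strict safety.

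(iii) Take $\delta(R)$ from Lemma~\ref{lem:margin}. These numbers do not depend on the sensor. Let $p$ be an admissible $C^r$ immersion, and consider an epoch that starts with $x(t_0)\in\C$. Let $\Pi\in\G$ be the projector onto the row space of $M_r(x(t_0))$.

Suppose that on every window the input has the form \eqref{eq:probe}, with levels in the compact set $k(y(t_0),\G)$. The windows $J_l$ shrink to $t_0$, and the functions $L_wp$ and $Y$ are continuous. Lemma~\ref{lem:probe} with $\eta=0$ therefore gives
\[
\lim_{l\to\infty}\widehat Y_l=Y(x(t_0)),
\]
whatever the levels are. Since $Dp(x(t_0))$ is injective, the rule \eqref{eq:ctrl} returns $P_l=\Pi$ for all $l$.

Every solution has an input of this form, so every solution uses the level $k(y(t_0),\Pi)$ on all windows. This proves uniqueness. Conversely, drive the system with that level on all windows. Lemma~\ref{lem:margin} applies with $y'=y=y(t_0)$ and $P=\Pi$, so the trajectory exists and stays in $\C$ for the whole epoch. By the previous paragraph it obeys the rule. This proves existence and safety on the epoch, and we continue by induction.

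If the state remains bounded, so does $y$. The epoch lengths then take finitely many values, and the solution is defined for all $t\ge0$. Finally, if $x(0)\in\partial\C$, then \eqref{eq:inward} at $t=0$ and the continuity of $\dot h$ give $\liminf_{t\downarrow0}h(x(t))/t>0$.
\end{proof}

\section{Limits on Tolerable Error}\label{app:converse}

In this appendix we prove Theorem~\ref{thm:converse} and Corollary~\ref{cor:exact}. We first construct sensors with prescribed behavior near a point. Write $y=(y_1,y_2,y_3)\in\R^n\times\R^n\times\R$, so that $\widehat q(y)=y_1$.

\begin{lemma}\label{lem:sensor}
Let $\|z-\bar z\|<\epsilon$, and let $\psi$ be a $C^\infty$ diffeomorphism from an open neighborhood $O$ of $z$ onto an open subset of $\R^n$. There is a $C^\infty$ sensor $p$ with a $C^\infty$ left inverse such that $\|\widehat q(p(x))-x\|\le\epsilon$ for all $x$, and $p(x)=(\bar z,\psi(x),1)$ near $z$. If $\psi$ is only a bi-Lipschitz homeomorphism, the same holds with $p$ and its left inverse locally Lipschitz.
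\end{lemma}

\begin{proof}
Take a smooth $\chi:\R^n\to[0,1]$ that equals $1$ near $z$ and has compact support in $O\cap\{x:\|x-\bar z\|<\epsilon\}$. Define
\[
p(x)=\big(x+\chi(x)(\bar z-x),\ \chi(x)\psi(x),\ \chi(x)\big).
\]
The estimation error is $\chi(x)\|\bar z-x\|\le\epsilon$. Multiplying $\psi^{-1}$ by a cutoff gives a smooth (or Lipschitz) map $\zeta:\R^n\to\R^n$ that equals $\psi^{-1}$ on $\psi(\operatorname{supp}\chi)$. Take a smooth $\beta$ with $\beta=0$ on $(-\infty,1/3]$ and $\beta=1$ on $[2/3,\infty)$, and put
\[
q(y)=\beta(y_3)\,\zeta\Big(\frac{y_2}{y_3}\Big)+(1-\beta(y_3))\,\frac{y_1-y_3\bar z}{1-y_3},
\]
where a term with zero weight is omitted. This map has the required regularity. At $y=p(x)$, each expression with nonzero weight equals $x$, so $q(p(x))=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose $\bar z$ with $\|z_i-\bar z\|<\epsilon$ for all $i$. In each case we choose maps $\psi_i$, and let $p_i$ be the sensor given by Lemma~\ref{lem:sensor} for $z_i$ and $\psi_i$. We may assume that the solutions used below exist, since otherwise the controller is not safe.

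\emph{A common input fails.} Suppose that on a short interval, one bounded input $u$ generates a solution $x_i$ from $z_i$ with the sensor $p_i$, for every $i$. The average $\bar u(t)=t^{-1}\int_0^tu$ lies in $U$. Since $\dot h$ is continuous, and affine in the input,
\[
h(x_i(t))/t=\dot h(z_i,\bar u(t))+o(1)\qquad\text{as }t\downarrow0 .
\]
Along some sequence $t\downarrow0$ we have $\bar u(t)\to u^*\in U$. Some $i$ has $\dot h(z_i,u^*)\le0$, so strict safety fails for $p_i$. If the conflict is strict, some $i$ has $\dot h(z_i,u^*)<0$, and $x_i$ leaves $\C$.

(a) On $(\R^n)^{m+1}$, consider the analytic fields $G_j(x_0,\dots,x_m)=(g_j(x_0),\dots,g_j(x_m))$ for $0\le j\le m$. Their brackets are computed componentwise. So the values of their Lie algebra at $(z_0,\dots,z_m)$ are spanned by the columns of the stacked matrices $M_r(z_i)$, $r\ge1$. This space has dimension at most $n$ by matching, and it projects onto each factor $\R^n$ by the rank condition.

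Nagano's theorem \cite{nagano} states that for a Lie algebra of analytic vector fields, each point lies on an immersed analytic submanifold whose tangent space is everywhere the space of values of the algebra. Let $W$ be this submanifold at $(z_0,\dots,z_m)$. It has dimension $n$, and each projection $\pi_i:W\to\R^n$ is a local diffeomorphism there that carries $G_j$ to $g_j$. Hence $\psi_i=\pi_0\circ\pi_i^{-1}$ maps $z_i$ to $z_0$ and preserves every $g_j$. This is the classical graph construction of a local equivalence \cite{krener,sussmann}.

Let $(x_0,u)$ be a solution from $z_0$ with the sensor $p_0$. For small $t$, the curve $x_i(t)=\psi_i^{-1}(x_0(t))$ is the trajectory from $z_i$ under $u$, and $p_i(x_i(t))=(\bar z,x_0(t),1)$ for every $i$. The controller sees the same input and measurement history in each case. So every $(x_i,u)$ is a solution, and the common input fails.

(b) Take $\psi_i(x)=x-z_i$. Near $z_i$ the estimate $\widehat q(p_i(x))$ equals $\bar z$. If the controller reads only the estimate, then the input of a solution from $z_0$ generates, for a short time, a solution from every $z_i$. This common input fails. In the second case, $p_i(z_i)=(\bar z,0,1)$ for all $i$, so all the inputs have the same limit $u^*\in U$. Then $h(x_i(t))/t\to\dot h(z_i,u^*)$, and we conclude as before.

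(c) Take $\psi_0$ to be the identity, and let $(x_0,u)$ be a solution from $z_0$ with the sensor $p_0$. On a short interval $u$ takes values in a compact convex set $U'\subset U$. Let $x_i$ be the trajectory from $z_i$ under $u$. The compact convex set $f(z_i)+g(z_i)U'$ omits $0$. So there are unit vectors $\nu_i$ and numbers $\theta\in(0,1]$ and $T>0$ with $\langle\nu_i,\dot x_i\rangle\ge\theta$ almost everywhere on $[0,T]$.

Extend $x_i$ to $\R$ with velocity $\nu_i$ outside $[0,T]$. Let the columns of $E_i$ be an orthonormal basis of $\nu_i^\perp$, and put $\Phi_i(t,\xi)=x_i(t)+E_i\xi$ for $(t,\xi)\in\R\times\R^{n-1}$. The function $\langle\nu_i,\Phi_i(t,\xi)\rangle=\langle\nu_i,x_i(t)\rangle$ is a bi-Lipschitz bijection of $\R$ in the variable $t$. It follows that $\Phi_i$ is a bi-Lipschitz homeomorphism of $\R^n$. The map $\psi_i=\Phi_0\circ\Phi_i^{-1}$ sends $x_i(t)$ to $x_0(t)$. The measurements therefore agree for small $t$, and the common input fails.

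\emph{Interior states.} Let $U$ be compact, let the conflict be strict, and use the sensors of (b). Put $\gamma=-\max_{u\in U}\min_i\dot h(z_i,u)>0$. Choose bounded neighborhoods $O_i$ of $z_i$ on which $\widehat q\circ p_i=\bar z$ and $|\dot h(x,u)-\dot h(z_i,u)|\le\gamma/2$ for all $u\in U$. There is $T>0$ such that every trajectory that starts close enough to $z_i$ stays in $O_i$ on $[0,T]$. Choose such starting points $z_i'$ with $0<h(z_i')<\gamma T/2$. None of these choices involves the controller.

A solution from $z_0'$ that is global or unbounded lasts beyond $T$. If the controller reads only the estimate, the same input generates a solution $x_i$ from each $z_i'$ up to time $T$. For an index with $\dot h(z_i,\bar u(T))\le-\gamma$ we get $h(x_i(T))\le h(z_i')-\gamma T/2<0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $\epsilon<\epsilon_\infty$, then $\epsilon<\epsilon_r$ for some $r\ge1$, and Theorem~\ref{thm:main} applies.

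If $\epsilon>\epsilon_\infty$, choose $\epsilon'\in(\epsilon_\infty,\epsilon)$. For each $r$, consider the conflicts of radius at most $\epsilon'$ that are matched to order $r$. All three conditions are closed, so these tuples form a nonempty compact subset of $(\partial\C)^{m+1}$. The subsets decrease with $r$, and so have a common point. Theorem~\ref{thm:converse}(a) applies to it. The resulting sensor has a smooth left inverse and is therefore an immersion.
\end{proof}

\section{Generic Systems}\label{app:generic}

In this appendix we prove Theorem~\ref{thm:generic}. We use the following dimension count. Let $W\subset\R^l$ be open, let $V$ be a finite-dimensional vector space, and let $\Psi$ be a smooth submersion on $W\times V$. Let $\Sigma$ be a submanifold of the target with codimension greater than $l$. Then $\Psi^{-1}(\Sigma)$ has dimension less than $\dim V$, so its projection to $V$ has measure zero. That is, $\Psi(\cdot,B)$ avoids $\Sigma$ for almost every $B\in V$.

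\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $r=n+3$, $\widetilde f=f+A$, and $\widetilde g=g_1+B$. The map $(x,A,B)\mapsto(\widetilde f(x),\widetilde g(x))\in\R^{2n}$ is a submersion. Since $2n>n$, the fields $\widetilde f$ and $\widetilde g$ have no common zero for almost every $(A,B)$.

Fix $\lambda\in\{0,1,2\}$, and use $(A+\lambda B,B)$ as coordinates on $\mathcal V^2$. Fixing the first coordinate fixes $F=\widetilde f+\lambda\widetilde g$. On the open set $W=\{(x,x'):x\ne x',\ F(x)\ne0,\ F(x')\ne0\}$ define
\[
\Psi(x,x',B)=\begin{bmatrix}\widetilde g(x)&\ad_F\widetilde g(x)&\cdots&\ad_F^{r-1}\widetilde g(x)\\ \widetilde g(x')&\ad_F\widetilde g(x')&\cdots&\ad_F^{r-1}\widetilde g(x')\end{bmatrix}\in\R^{2n\times r},
\]
where $\ad_FZ=[F,Z]$.

This map is affine in $B$, and we claim that it is onto for each $(x,x')\in W$. Let $\ell$ be an affine function with $\ell(x)=1$ and $\ell(x')=0$. The fields $\ell^rZ$ with $\deg Z\le r-1$ lie in $\mathcal V$, because $2r-1=2n+5$. They have zero $(r-1)$-jet at $x'$ and an arbitrary $(r-1)$-jet at $x$. Exchanging the points shows that the two jets of $\widetilde g$ can be prescribed independently. Near either point there are coordinates in which $F=\partial_1$, and in these coordinates $\ad_F^j\widetilde g=\partial_1^j\widetilde g$. This proves the claim, so $\Psi$ is a submersion.

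For $s\le n$, the $2n\times r$ matrices of rank $s$ form a submanifold of codimension $(2n-s)(r-s)\ge3n>2n$. So for almost every $B$ we have $\rank\Psi>n$ on all of $W$. The exceptional subset of $\mathcal V^2$ is the projection of a locally closed set, and is therefore measurable. By Fubini's theorem it has measure zero.

Now take $(A,B)$ outside the four null sets found so far, and let $x\ne x'$. At each of the two points, $\widetilde f+\lambda\widetilde g$ vanishes for at most one $\lambda$. Hence $(x,x')\in W$ for some $\lambda\in\{0,1,2\}$. By bilinearity of the bracket, each $\ad_F^j\widetilde g$ is a constant linear combination of the brackets of length $j+1$ of the perturbed system. So the stack of $M_r(x)$ and $M_r(x')$ has rank at least $\rank\Psi>n$, and the states are not matched.

Any two members of a matched tuple are matched, so such a tuple repeats a single state. If $h$ is a CBF for the perturbed system, that tuple is not a conflict.
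\end{proof}

\section{Sampled Controller Safety Proof}\label{app:sampled}

In this appendix we prove Theorem~\ref{thm:sampled}.

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
Take $\delta$ from Lemma~\ref{lem:margin} with $R=\Lambda$, and require $\tau_0,c\le\delta$. The sample errors are then at most $\delta$. As long as the state is in $\C$ we have $\|\widetilde y_j\|\le\Lambda+1$, so the levels are uniformly bounded and the inputs lie in $U$.

Let $H$ exceed $|\dot h(x,u)|$ for all $x\in\C$ and $\|u-v_0\|\le\delta$. If $h(x(0))\ge H\tau$, the state stays in $\C$ on $[0,\tau]$.

Suppose that it stays in $\C$ on $[0,j\tau]$ for some $j\ge1$, and put $x_j=x(j\tau)$. By \eqref{eq:class}, the derivatives of $Y$ and of the $L_wp$ with $|w|\le r$ are bounded on $\C$, uniformly in $p$. The speed of the trajectory is bounded as well. So these functions vary by $O(\tau)$ over the previous window, and Lemma~\ref{lem:probe} gives
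\[
\Delta:=\|\widehat Y_{j-1}-Y(x_j)\|\le C'(\tau+c),
\]
with $C'$ independent of $p$, $j$, $\tau$, and $c$.

Let $\Pi\in\G$ be the projector onto the row space of $Y(x_j)$. By the choice of $\widehat P_j$,
\[
\|\widehat Y_{j-1}(I-\widehat P_j)\|\le\|\widehat Y_{j-1}(I-\Pi)\|=\|(\widehat Y_{j-1}-Y(x_j))(I-\Pi)\|\le\Delta .
\]
The lower bound on $Dp$ in \eqref{eq:class} now yields
\[
\|M_r(x_j)(I-\widehat P_j)\|\le\Lambda\|Y(x_j)(I-\widehat P_j)\|\le2\Lambda\Delta\le2\Lambda C'(\tau_0+c).
\]
Fix $\tau_0$ and $c$ so that the right side is at most $\delta$. Then Lemma~\ref{lem:margin} applies with $x=x_j$, $y=p(x_j)$, $y'=\widetilde y_j$, and $P=\widehat P_j$. Since $\tau\le\delta$, the state stays in $\C$ on $[j\tau,(j+1)\tau]$. Induction on $j$ completes the proof.
\end{proof}

\end{document}
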